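# Embedding Hausdorff Metrics under Rigid Motions: Rotations Cost a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Point sets are often compared by their Hausdorff distance after the best rigid motion. In fixed dimension, the Hausdorff metric on $s$-point sets is known to embed into $l_\infty$ with constant distortion and polynomially many coordinates, at any one scale of a bounded domain. This remains true if translations are allowed. We ask whether rotations can also be absorbed into the embedding.

They can, at a cost of $\Theta(\log s)$ in the distortion. For fixed $d\ge2$, any $n$ sets of at most $s$ points in $\mathbb R^d$, compared under rigid motions, embed into $l_\infty$ with distortion $O(\log s)$ and dimension polynomial in $s$ and $\log n$. This is optimal already in the plane. More generally, for families of at most $2^s$ sets and $4\le\kappa\le s$, the optimal worst-case distortion in dimension $s^\kappa$ is $\Theta(\log s/\log\kappa)$. We prove that these embeddings exist, and do not bound the time needed to compute them.

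## 1 Introduction

The *shape embedding* problem is the following. Given sets of at most $s$ points in $\mathbb R^d$, assign a vector in $l_\infty^E$ to each, so that the distance between two vectors approximates the Hausdorff distance between the two sets in their best alignment. Every finite metric embeds isometrically into $l_\infty$, so the issue is the number $E$ of coordinates.

Farach-Colton and Indyk [8] studied the static problem, in which the sets may not move. For subsets of $[0,I]^d$ with $d$ fixed, they preserve one scale up to a constant factor using $O(s^2\log I)$ coordinates. They then apply the nearest neighbor algorithm for $l_\infty$ of [10]. Translations cost only a constant factor, since one can move a reference point of each set to the origin [2]. Rotations, however, are handled in [8] outside the embedding: a planar query is asked $s$ times, in different orientations.

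It is natural to ask whether the metric under rigid motions *itself* embeds into low dimensional $l_\infty$. To our knowledge this question has not been considered. Matoušek's theorem for general metrics [13], applied to $2^s$ sets, gives distortion $O(s/\log s)$ in polynomial dimension. Backurs and Sidiropoulos [3] embed the static metric at all scales, with distortion and dimension $s^{O(s+d)}$. Work on bi-Lipschitz invariants [5, 6] concerns quotients of Euclidean spaces and Euclidean targets. The obvious plan of choosing an orientation for each set meets an obstacle: for ordered point clouds, no continuous choice exists [7].

**Our results.** We determine the tradeoff between distortion and dimension, up to a constant factor in the distortion. Let $d\ge2$ and $\epsilon>0$ be fixed.

- Any $n$ sets embed with distortion $O(\log s)$ in dimension $O(s^{1+\epsilon}\log^2 n)$. In the one-scale setting of [8], all sets in $[0,I]^d$ embed with the same distortion in dimension $O(s^{2+\epsilon}\log I)$. This is within a factor $s^\epsilon$ of the static bound in [8].
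- For some families of at most $2^s$ planar sets, every embedding into $l_\infty$ of dimension polynomial in $s$ has distortion $\Omega(\log s)$.
- For such families in $\mathbb R^d$ and $4\le\kappa\le s$, the optimal worst-case distortion in dimension $s^\kappa$ is $\Theta(\log s/\log\kappa)$.

The upper bound pins down the position of a set by a list of tests, each saying that some grid point is near to the set or far from it. This is a tolerant form of Vishkin's deterministic sampling [16]. Giving a coordinate to every list of about $\log s$ tests would take dimension $s^{O(\log s)}$. We instead sample a whole list at once, using the exponential mechanism [14] and exponential clocks as in [15]. The main step is to find a score which varies slowly with the set, and which improves whenever an ambiguous list is suitably extended. Our score is built from a smoothed version of Littlestone's dimension [12].

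The lower bound constructs planar sets with many approximate rotational symmetries, each of which flips one hidden bit. We show that a coordinate can detect the parity of these bits on only an exponentially small fraction of the sets. The last step is a form of Hoffman's ratio bound [9]. Fourier analysis was used for lower bounds on quotient metrics, with target $L_1$, by Khot and Naor [11].

**Outline.** Notation is fixed in §2. Both bounds are proved in §3. In §4 we extend them to quotients of $l_\infty$ by permutation groups.

## 2 Preliminaries

Throughout, $d\ge2$ is fixed, $s\ge2$, and logarithms are to base 2. Constants in $O(\cdot)$ may depend on $d$. We write $|x|$ for the Euclidean norm, and $[x]=\min\{1,\max\{0,x\}\}$ for real $x$.

**Embeddings.** A map has *distortion* at most $D$ if, after scaling, it is 1-Lipschitz and shrinks no distance by more than a factor $D$. Following [8], an *$\alpha$-embedding* is a 1-Lipschitz map that sends pairs at distance at least 1 to pairs at distance at least $\alpha$.

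**Hausdorff metric.** Let $H^s$ consist of the nonempty subsets of $\mathbb R^d$ with at most $s$ points, with the metric
$$h(X,Y)=\max\Big\{\max_{x\in X}\operatorname{dist}(x,Y),\ \max_{y\in Y}\operatorname{dist}(y,X)\Big\}.$$

**Shapes.** Let $\Gamma$ be either the group of all isometries of $\mathbb R^d$ or the group of orientation-preserving ones. All results hold for both choices. A *shape* is an orbit of $\Gamma$ in $H^s$, and its members are its *poses*. The distance between shapes $A$ and $B$ is
$$\Delta(A,B)=\min_{X\in A,\,Y\in B}h(X,Y).$$
The minimum is attained, by compactness. By invariance, *every* pose of $A$ is within $\Delta(A,B)$ of some pose of $B$.

## 3 Embeddings of Hausdorff metrics under isometries

We begin with the upper bound. The case $k=1$ gives logarithmic distortion.

**Theorem 1** *There is $C=C(d)$ such that the following holds for every integer $k\ge1$ and every $0<\epsilon\le1$. Put*
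$$D=\frac C\epsilon\Big(1+\frac{\log s}{\log(k+1)}\Big),\qquad Q=(Cs)^{2k-1}s^{\epsilon k}.$$

*(a) Any $n\ge2$ shapes embed into $l_\infty^E$ with distortion at most $D$, where $E\le Q\log n\log(nD)$.*

*(b) For $I\ge2$, the shapes having a pose in $[0,I]^d$ have a $1/D$-embedding into $l_\infty^E$, where $E\le Qs\log(ID)$.*

### 3.1 Probes and anchors

The following lemma contains the geometry that we need.

**Lemma 1** *There are countable families of 1-Lipschitz functions $\phi_z:H^s\to[0,\infty)$, called probes, and $a_q:H^s\to[0,1]$, called anchors, with the following properties. Here $b=O(s)$, $m=O(s^{d+1})$ and $2\le M=O(s^{d+2})$.*

- **(P1)** *For any $X,Y$, some probe is at most 1 on one of them and at least $h(X,Y)-1$ on the other.*
- **(P2)** *For any $X$, at most $b$ probes have $\phi_z(X)<15$.*
- **(P3)** *For any shape $A$, some anchor equals 1 on a pose of $A$, and at most $M$ anchors are positive on some pose of $A$.*
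- **(P4)** *For any $A$ and $q$, the poses of $A$ with $a_q>0$ fall into at most $m$ classes of diameter at most 1. At most $M$ probes take a value below 2 on some such pose.*

**Proof:** Let $z$ range over a cubic grid of side $2/\sqrt d$, and put $\phi_z(X)=\operatorname{dist}(z,X)$. Every point is within distance 1 of the grid, which gives (P1). Counting the grid points near $X$ gives (P2).

For tuples $q=(q_0,\dots,q_d)$ of points, write $\|q\|=\max_j|q_j|$. Let $\mathcal Q$ be a maximal set of tuples such that $\|\gamma q-q'\|>1$ for all distinct $q,q'\in\mathcal Q$ and all $\gamma\in\Gamma$. It is countable. For $q\in\mathcal Q$ define
$$K_q=\Big\{\sum_jc_jq_j:\ \sum_jc_j=1,\ |c_j|\le1\Big\},$$
$$e_q(X)=\max\Big\{\max_j\operatorname{dist}(q_j,X),\ \frac1{d+1}\max_{y\in X}\operatorname{dist}(y,K_q)\Big\},\qquad a_q=[2-e_q].$$

Fix a pose $X$ of $A$. Choose a simplex with vertices in $X$ that has maximum volume in the affine hull of $X$. List its vertices as $x=(x_0,\dots,x_d)$, repeating one if necessary. By Cramer's rule, every point of $X$ has barycentric coordinates of absolute value at most 1. By maximality of $\mathcal Q$, there are $\gamma$ and $q$ with $\|\gamma x-q\|\le1$. Then $e_q(\gamma X)\le1$, so $a_q(\gamma X)=1$.

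Conversely, suppose that $a_q(\gamma X)>0$. Then $\|\gamma x-q\|<2$ for some $x\in X^{d+1}$. For a fixed $x$, the tuples $\gamma^{-1}q$ arising from different $q$ are 1-separated and lie in a ball of radius 2. Hence only $O(s^{d+1})$ anchors occur, which proves (P3).

Moreover, in this situation each $y\in X$ can be written as $y=\sum_jc_jx_j+y'$, with $\sum_jc_j=1$, $|c_j|\le1$ and $|y'|\le4(d+1)$. Let $O_\gamma$ be the linear part of $\gamma$. For any $\gamma'\in\Gamma$ we get
$$|\gamma y-\gamma'y|\le(d+1)\|\gamma x-\gamma'x\|+4(d+1)\|O_\gamma-O_{\gamma'}\|.$$
The pair $(\gamma x-q,O_\gamma)$ ranges over a bounded set depending only on $d$. Cut this set into $O(1)$ small cells, and classify the poses $\gamma X$ by $x$ and by the cell. This gives $m=O(s^{d+1})$ classes of diameter at most 1.

Finally, a probe which is below 2 somewhere on a class is below 3 on all of it. By (P2), there are at most $mb$ such probes. ■

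### 3.2 Upper bound, one scale

Let $L$ be the least integer with $(k+1)^L>m$, and put $\delta=\epsilon/(1024L)$. We first choose a pose for every shape, so that all shapes near a given one have a fair chance of being aligned in only a few ways.

**Lemma 2** *There is a random map $P$, assigning to each shape one of its poses, with the following property. For each shape $A$, with probability at least $\frac12M^{-\epsilon k}$ there are poses $X_1,\dots,X_{2k-1}$ of $A$ such that every $B$ with $\Delta(A,B)\le\delta$ satisfies $\min_l h(P(B),X_l)\le6$.*

**Proof:** Each probe $z$ gives two *tests*,
$$z^+(X)=[2-\phi_z(X)],\qquad z^-(X)=[\phi_z(X)-3].$$
Since probes are 1-Lipschitz and satisfy (P1), we have:

- **(T1)** If $z^+(X)>0$ and $z^-(Y)>0$, then $h(X,Y)>1$.
- **(T2)** If $h(X,Y)\ge5$, then for some $z$ the test $z^+$ equals 1 on one of $X,Y$, and $z^-$ equals 1 on the other.

A *block* is a nonempty set of at most $2k-1$ tests. Two blocks *conflict* if, for some $z$, one contains $z^+$ and the other contains $z^-$. A *description* $\sigma=(q,\tau_1,\dots,\tau_j)$ is an anchor followed by $|\sigma|=j\ge0$ blocks. We write $\sigma\tau$ for $\sigma$ with the block $\tau$ appended. Let $\mathrm{fit}_\sigma(X)$ be the minimum of $a_q(X)$ and the values at $X$ of all tests in $\sigma$.

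For a shape $A$, define
$$u_0^A(\sigma)=\sup_{X\in A}\mathrm{fit}_\sigma(X),\qquad u_{i+1}^A(\sigma)=\sup_{\tau_0,\dots,\tau_k}\ \min_{0\le l\le k}u_i^A(\sigma\tau_l),$$
where the last supremum is over $k+1$ pairwise conflicting blocks. We omit the superscript $A$ when it is clear. By induction, $u_i^A(\sigma)$ lies in $[0,1]$, is 1-Lipschitz in $A$, and is monotone in the function $\mathrm{fit}_\sigma$. In particular, $u_i(\sigma\tau)\le u_i(\sigma)$.

If $u_i(\sigma)>0$, then induction and (T1) give $(k+1)^i$ poses of positive fit whose pairwise distances exceed 1. So $u_L=0$ by (P4). We measure the ambiguity of $\sigma$ by
$$\Phi^A(\sigma)=\sum_{i=0}^{L-1}u_i^A(\sigma).$$

**Claim 1** *If the blocks $\tau_1,\dots,\tau_{2k}$ pairwise conflict, then $\Phi(\sigma\tau_l)\le\Phi(\sigma)-u_0(\sigma)/2$ for some $l$.*

**Proof of Claim:** For each $i$, at most $k$ indices $l$ have $u_i(\sigma\tau_l)>u_{i+1}(\sigma)$, by the definition of $u_{i+1}$. Hence the average of $u_i(\sigma\tau_l)$ over $l$ is at most $(u_i(\sigma)+u_{i+1}(\sigma))/2$. Sum over $i<L$ and use $u_L=0$. □

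Next we discard descriptions that mention irrelevant probes. If $\sigma$ has anchor $q$, let $w^A(\sigma)$ be the minimum of $u_0^A(\sigma)$ and the numbers $u_0^A(q,\{z^+\})$, over all probes $z$ occurring in $\sigma$ with either sign. This is 1-Lipschitz in $A$. Call $\sigma$ *live* if $w^A(\sigma)>0$. Put $N=(2M)^{2k}$. By (P3) and (P4), at most $N^{j+1}$ descriptions of length $j$ are live.

Define the *score* and the *weight* of $\sigma$ by
$$S^A(\sigma)=\Phi^A(\sigma)+8L\big(1-w^A(\sigma)\big)+\frac{|\sigma|}8,\qquad W^A(\sigma)=(8N)^{-8S^A(\sigma)}.$$
The score is $9L$-Lipschitz in $A$, however long $\sigma$ is. Let $Z$ be the total weight of the live descriptions. Then
$$(8N)^{-8L}\le Z\le\sum_{j\ge0}N^{j+1}(8N)^{-j}\le2N.$$
The lower bound comes from an anchor that equals 1 on a pose of $A$.

Put $\theta=1/(64L)$, and let $G(\sigma)$ be the set of poses $X$ of $A$ with $\mathrm{fit}_\sigma(X)\ge w(\sigma)-\theta$. Call $\sigma$ *decisive* if $w(\sigma)\ge3/4$ and $G(\sigma)$ contains no $2k$ poses at pairwise distance at least 5.

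**Claim 2** *The decisive descriptions have total weight at least $Z/2$.*

**Proof of Claim:** A live description with $w(\sigma)<3/4$ has score at least $2L+|\sigma|/8$. Together these weigh at most $2N(8N)^{-16L}\le Z/4$.

Now suppose that $w(\sigma)\ge3/4$, but $G(\sigma)$ contains poses $Y_1,\dots,Y_{2k}$ at pairwise distance at least 5. Apply (T2) to each pair. Let $\tau_l$ collect, from the pairs containing $Y_l$, the tests that equal 1 on $Y_l$. These are pairwise conflicting blocks.

We have $\mathrm{fit}_{\sigma\tau_l}(Y_l)\ge w(\sigma)-\theta$. Also, for each newly used probe $z$, the test $z^+$ equals 1 on one of the $Y_j$, where the anchor is at least $w(\sigma)-\theta$. Thus $w(\sigma\tau_l)\ge w(\sigma)-\theta>0$ for all $l$. Since $u_0(\sigma)\ge3/4$, Claim 1 gives an $l$ with
$$S(\sigma\tau_l)\le S(\sigma)-\frac38+8L\theta+\frac18=S(\sigma)-\frac18.$$
So $\sigma$ has a live one-block extension that is at least $8N$ times as heavy. Different descriptions have different one-block extensions. Therefore all such $\sigma$ together weigh at most $Z/(8N)\le Z/4$. □

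We can now define $P$. Give every description an independent exponential random variable $\xi_\sigma$ of mean 1. A shape $B$ *selects* the description minimizing $\xi_\sigma/W^B(\sigma)$ among those with $w^B(\sigma)\ge1/2$. Then $P(B)$ is a pose, fixed in advance for each $B$ and $\sigma$, with
$$\mathrm{fit}_\sigma(P(B))\ge u_0^B(\sigma)-\theta/2.$$
If there is no unique minimizer, $P(B)$ is a fixed default pose.

Fix $A$ and put $\Lambda=(8N)^{144L\delta}$. Since $8N\le M^{7k}$, we have $\Lambda\le M^{\epsilon k}$. For a decisive $\sigma$, consider the event that
$$\Lambda\,\frac{\xi_\sigma}{W^A(\sigma)}<\frac{\xi_{\sigma'}}{W^A(\sigma')}\quad\text{for all other live }\sigma'.$$
The left side is exponential with rate $W^A(\sigma)/\Lambda$. The infimum of the right sides is independent of it and exponential with rate $Z-W^A(\sigma)$. So the event has probability at least $W^A(\sigma)/(\Lambda Z)$. These events are disjoint. By Claim 2, one of them occurs with probability at least $1/(2\Lambda)$.

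Suppose that the event for $\sigma$ occurs, and let $\Delta(A,B)\le\delta$. All ratios $W^B/W^A$ lie between $\Lambda^{-1/2}$ and $\Lambda^{1/2}$. Also $w^B(\sigma)\ge1/2$, and every description with $w^B\ge1/2$ is live for $A$. Hence $B$ selects $\sigma$.

Take a pose $X$ of $A$ within $\delta$ of $P(B)$. Then
$$\mathrm{fit}_\sigma(X)\ge w^A(\sigma)-2\delta-\theta/2\ge w^A(\sigma)-\theta,$$
so $X\in G(\sigma)$. A maximal 5-separated subset of $G(\sigma)$ has at most $2k-1$ members and does not depend on $B$. One of its members is within $5+\delta\le6$ of $P(B)$. ■

We turn poses into coordinates using random reference sets, as in [8].

**Lemma 3** *Put $D_0=16/\delta$ and $\mu=\frac12M^{-\epsilon k}(8b)^{-(2k-1)}$. For every $r>0$ there is a random 1-Lipschitz function $f$ from shapes to $[0,r/D_0]$ such that, whenever $\Delta(A,B)\ge r$, we have $|f(A)-f(B)|=r/D_0$ with probability at least $\mu$.*

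**Proof:** By scaling, assume that $r=16$. Pick each probe independently with probability $1/(2b)$. Let $V_0$ consist of the sets on which some picked probe is at most 8. By a fair coin, let $V$ be either $V_0$ or its complement.

Suppose that $h(X,Y)\ge16$. We claim that with probability at least $1/(8b)$, the set $V$ contains the ball of radius 6 around $Y$ and misses the ball of radius 6 around $X$. By (P1) and symmetry, assume that $\phi_z(X)\le1$ and $\phi_z(Y)\ge15$. By (P2), with probability at least $1/(4b)$ the probe $z$ is picked and no probe below 15 on $Y$ is picked. Then $V_0$ contains the ball around $X$ and misses the ball around $Y$. The coin costs another factor 2.

Take independent copies $V_1,\dots,V_{2k-1}$ of $V$, independent of $P$. Put
$$U=\Big\{B':P(B')\in\bigcap_lV_l\Big\},\qquad f=\min\{\delta,\Delta(\cdot,U)\}.$$
Condition on an outcome of $P$ for which Lemma 2 succeeds at $A$. Each $X_l$ is at distance at least 16 from $P(B)$. So with probability at least $(8b)^{-(2k-1)}$, every $V_l$ contains $P(B)$ and misses the ball of radius 6 around $X_l$. Then $B\in U$, while no shape within $\delta$ of $A$ is in $U$. Thus $f(B)=0$ and $f(A)=\delta$. ■

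### 3.3 Upper bound, all scales

**Proof of Theorem 1:** Given $n$ shapes and $r>0$, Lemma 3 and a union bound give $E_0=\lceil2\mu^{-1}\ln n\rceil$ functions such that every pair at distance at least $r$ is separated by $r/D_0$ by one of them. These functions are 1-Lipschitz on *all* shapes.

For (b), take a grid in $[0,I]^d$ with covering radius at most $1/(8D_0)$. Use $r=1/2$ and the shapes of all grid subsets of size at most $s$, so that $\log n=O(s\log(ID_0))$. By rounding to the grid, any two shapes at distance at least 1 are separated by at least $1/(2D_0)-2/(8D_0)=1/(4D_0)$.

For (a), we merge scales by the standard device of contracting short distances (see, e.g., [4]). Let $f_{j,1},\dots,f_{j,E_0}$ be the functions for $r_j=2^j$, $j\in\mathbb Z$. Let $\Delta_j$ be the shortest path pseudometric on the $n$ shapes after all distances at most $r_j/(4nD_0)$ are set to zero. Then $\Delta-r_j/(4D_0)\le\Delta_j\le\Delta$. Put
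$$g_{j,i}(A)=\min_B\big(f_{j,i}(B)+\Delta_j(A,B)\big).$$
This function is nonnegative and 1-Lipschitz for $\Delta_j$, and $f_{j,i}-r_j/(4D_0)\le g_{j,i}\le f_{j,i}$.

Let $T=\lceil\log(8nD_0)\rceil$ and fix one of the shapes, $A_0$. For each $i$ and each residue class modulo $T$, take as a coordinate the sum of $g_{j,i}-g_{j,i}(A_0)$ over all $j$ in the class.

Consider a pair at distance $x$. Scale $j$ contributes at most $\min\{x,r_j/D_0\}$ to their difference, and contributes nothing if $r_j\ge2^{T-1}x$. In each class, at most one contributing scale has $r_j\ge x$, and the others sum to at most $2x/D_0$. So every coordinate is 2-Lipschitz.

Now take $j$ with $r_j\le x<2r_j$. Some $g_{j,i}$ separates the pair by at least $3r_j/(4D_0)$. Larger scales in its class contribute nothing, and smaller ones contribute at most $r_j/(4D_0)$. So the pair is separated by at least $x/(4D_0)$. This gives distortion $8D_0$ in dimension $TE_0$.

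Finally, $D_0=O(L/\epsilon)$ and $L\le1+\log m/\log(k+1)$. We have $M\le s^a$ for a constant $a=a(d)$. Running the construction with $\epsilon/a$ in place of $\epsilon$ gives the stated bounds. ■

### 3.4 Lower bound

**Theorem 2** *There is an absolute constant $c>0$ such that, for $1\le D\le c\log s$, there is a family of at most $2^s$ shapes, each with a pose in a planar square of side $120s$, with the following property. If the family has an embedding into $l_\infty^E$ with distortion at most $D$, or a $1/D$-embedding into $l_\infty^E$, then*
$$\log E\ge c\,s^{c/D}\log s.$$

**Proof:** Let $R=\lceil13D\rceil$ and $t=\ell R$, where the integer $\ell\ge1$ is chosen at the end. We construct states, encode them as cyclic arrays, and draw the arrays in the plane.

*States.* Let $\Omega=\mathbb Z_2^{8R}$. As in [1], choose a multiset $\mathcal B$ of $64R$ elements on which every nontrivial character has average at most $1/2$ in absolute value. By Hoeffding's inequality, a random choice fails with probability at most $2^{8R}\cdot2e^{-8R}<1$. Let $\rho$ be the word metric generated by $\mathcal B$. At most $(64e)^R<2^{8R}$ elements are sums of at most $R$ generators. Hence there is $\zeta\in\Omega$ with $\rho(0,\zeta)>R$.

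A *state* is a pair $y=(\omega,\beta)\in\Omega^t\times\{0,1\}$. Call $\omega,\omega'$ *adjacent* if $\omega_j-\omega'_j\in\mathcal B$ for every $j$. Write $\omega^{(j)}$ for $\omega$ with $\zeta$ added to its $j$th entry. The group $\mathbb Z^t$ acts on states by
$$v\cdot(\omega,\beta)=\Big((\omega_j+v_j\zeta)_j,\ \beta+\sum_jv_j\bmod2\Big).$$
Each state has $J=t2^{8R}+1$ *features* $\psi_i$. These are the parity feature $R\beta$, and the numbers $\rho(\omega_j,\eta)$ for $j\le t$ and $\eta\in\Omega$.

*Arrays.* The $l_1$ ball of radius $2R$ in $\mathbb Z^t$ has at most $\binom{2t+2R}{2R}\le(6\ell)^{2R}$ points. Take a prime $p$ with $(6\ell)^{2R}<p\le2(6\ell)^{2R}$. A random homomorphism $\lambda:\mathbb Z^t\to\mathbb Z_p$ vanishes on a given nonzero point of this ball with probability $1/p$. So we can fix a $\lambda$ that is injective on $K=\{v:\|v\|_1\le R\}$.

For a state $y$, define an array $x^y$ with $J$ rows, and columns indexed by $\mathbb Z_p$, by
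$$x_i^y(\lambda v)=\min\{R-\|v\|_1,\ \psi_i(v\cdot y)\}\qquad(v\in K).$$
All other columns are zero.

**Claim 3** *The arrays have the following properties.*

*(i) If $\omega,\omega'$ are adjacent, then $x^{(\omega,\beta)}$ and $x^{(\omega',\beta)}$ differ by at most 1 in each entry.*

*(ii) After a cyclic shift of columns, $x^{(\omega,\beta)}$ and $x^{(\omega^{(j)},1-\beta)}$ differ by at most 1 in each entry.*

*(iii) Column 0 of $x^{(\omega,1)}$ differs from every column of $x^{(\omega,0)}$ by at least $R/2$ in some row.*

**Proof of Claim:** Part (i) follows from the triangle inequality for $\rho$.

For (ii), let $y=(\omega,\beta)$, and let $e_j$ be the $j$th unit vector. Compare $x_i^{e_j\cdot y}(u)$ with $x_i^y(u+\lambda e_j)$. If either is nonzero, then $u=\lambda v$ with both $v$ and $v+e_j$ in $K$. The two entries are then the same number $\psi_i((v+e_j)\cdot y)$, truncated at levels that differ by 1.

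For (iii), column 0 of $x^{(\omega,1)}$ has entry $R$ in the parity row and 0 in each row $(j,\omega_j)$. Consider a column $u$ of $x^{(\omega,0)}$. If its parity entry is at most $R/2$, we are done. Otherwise $u=\lambda v$, with $R-\|v\|_1>R/2$ and $\sum_jv_j$ odd. Then some $v_j$ is odd. Since $\rho(\omega_j+\zeta,\omega_j)>R$, the entry in row $(j,\omega_j)$ exceeds $R/2$. □

*Point sets.* Number the rows $1,\dots,J$, and draw $p$ equally spaced rays from the origin in a plane. The set $X^y$ consists of the origin and, for each $i$ and $u$, the point on ray $u$ at radius
$$10RJp+4Ri+x_i^y(u).$$
It has $Jp+1$ points. Apart from the origin, points on one ray are at most $4RJ$ apart, and consecutive ones are between $3R$ and $5R$ apart. Points on different rays are at least $40RJ$ apart.

Let $A^y$ be the shape of $X^y$. A cyclic shift of columns is a rotation, so the pairs in (i) and (ii) give shapes at distance at most 1.

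**Claim 4** *For every $\omega$ we have $\Delta(A^{(\omega,0)},A^{(\omega,1)})\ge R/4$.*

**Proof of Claim:** Write $X=X^{(\omega,0)}$ and $X'=X^{(\omega,1)}$. Suppose that $h(\gamma X,X')<R/4$ for some isometry $\gamma$ of $\mathbb R^d$. Some $a\in X$ has $|\gamma a|<R/4$. If $a\ne0$, a neighbor of $a$ on its ray is sent to radius between $2R$ and $6R$, which is far from all of $X'$. So $|\gamma0|<R/4$.

Let $a'_i$ be the point of $X'$ in row $i$ on ray 0, and choose $a_i\in X$ with $|\gamma a_i-a'_i|<R/4$. Then $\big||a_i|-|a'_i|\big|<R/2$, so $a_i$ lies in row $i$. The points $a_i$ are less than $40RJ$ apart, so they lie on one ray. The corresponding column contradicts (iii). □

The family in the theorem consists of the shapes $A^y$ scaled by $4/R$. After undoing this scaling, either kind of embedding gives a 1-Lipschitz map $f$ into $l_\infty^E$ such that
$$F(\omega)=f(A^{(\omega,0)})-f(A^{(\omega,1)})$$
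satisfies $\|F(\omega)\|_\infty\ge R/(4D)>3$ for all $\omega$.

**Claim 5** *$E\ge2^{t-1}$.*

**Proof of Claim:** By (i) and (ii), for adjacent $\omega,\omega'$ and for every $j$,
$$\|F(\omega)-F(\omega')\|_\infty\le2,\qquad\|F(\omega)+F(\omega^{(j)})\|_\infty\le2.$$
After possibly changing a sign, some coordinate $F_i$ exceeds 3 on a set $U\subseteq\Omega^t$ of density $\alpha\ge1/(2E)$. Let $g(\omega)$ be the probability that $\omega+\eta\in U$, for $\eta$ uniform in $\mathcal B^t$. By the first inequality, $g(\omega)>0$ implies $F_i(\omega)>1$. By the second, $g(\omega)g(\omega^{(j)})=0$ for all $\omega$ and $j$.

For a character $\chi=(\chi_1,\dots,\chi_t)$ of $\Omega^t$, let $|\chi|$ count the indices $j$ with $\chi_j(\zeta)=-1$. Parseval's identity gives
$$0=\sum_{j=1}^t\mathbb E_\omega\big[g(\omega)g(\omega^{(j)})\big]=\sum_\chi(t-2|\chi|)\,\hat g(\chi)^2.$$
The trivial character contributes $t\alpha^2$. By the choice of $\mathcal B$, we have $|\hat g(\chi)|\le2^{-|\chi|}|\widehat{1_U}(\chi)|$. Negative terms have $|\chi|>t/2$, so their total magnitude is at most
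$$t2^{-t}\sum_\chi\widehat{1_U}(\chi)^2=t2^{-t}\alpha.$$
Thus $\alpha\le2^{-t}$, and the claim follows. □

It remains to choose $\ell$. The number of points is
$$Jp+1\le4\ell\,2^{9R}(6\ell)^{2R}\le(50\ell)^{3R}.$$
Take $\ell=\lfloor s^{1/(3R)}/50\rfloor$. Since $R\le14D$, this is at least 1 when $D\le(\log s)/250$. The sets then have at most $s$ points, and there are at most $2^{8Rt+1}\le2^J\le2^s$ of them. After scaling, they lie within distance $60s$ of the origin. Finally, using $s^{1/(6R)}\ge(\ln s)/(6R)$,
$$\log E\ge\frac t2\ge\frac{R\,s^{1/(3R)}}{200}\ge\frac{s^{1/(84D)}\ln s}{1200}.\qquad■$$

Together, the two theorems determine the tradeoff.

**Corollary 1** *Let $s$ be sufficiently large in terms of $d$, and let $4\le\kappa\le s$. The least $D$ such that every family of at most $2^s$ shapes embeds into $l_\infty^{\lfloor s^\kappa\rfloor}$ with distortion $D$ is $\Theta(\log s/\log\kappa)$. The same holds for the least $D\ge1$ such that the shapes with a pose in $[0,120s]^d$ have a $1/D$-embedding into this space.*

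**Proof:** Apply Theorem 1 with $k=\lfloor\kappa/4\rfloor$ and $\epsilon=1/2$. For large $s$, both dimensions are at most $2Qs^2\le s^{4k}\le s^\kappa$. Conversely, by Theorem 2, either $D>c\log s$ or $\kappa\ge c\,s^{c/D}$. In both cases $D=\Omega(\log s/\log\kappa)$. ■

## 4 Extensions

The proof of Theorem 1(a) used only (P1)–(P4), the fact that distances between orbits are attained, and the freedom to rescale. It therefore applies to other quotients. For a group $G$ of coordinate permutations, let $l_\infty^s/G$ be the space of orbits, with distance $\min_{g\in G}\|gx-y\|_\infty$.

**Theorem 3** *Let $|G|\ge2$ and $0<\epsilon\le1$. Any $n\ge2$ points of $l_\infty^s/G$ embed into $l_\infty$ with distortion $D=O(\epsilon^{-1}\log|G|)$ and dimension $O(s^{1+\epsilon}\log n\log(nD))$. Conversely, for $1\le D\le c\log s$, the dimension bound of Theorem 2 holds for some family of at most $2^s$ points of $l_\infty^s/G$, with $G$ cyclic of order at most $s$.*

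**Proof:** Use the probes $\phi_{i,a}(x)=|x_i-a|$ for $i\le s$ and $a\in\mathbb Z$, and a single anchor equal to 1. Then (P1)–(P4) hold with $b=30s$, $m=|G|$ and $M=4s^2$. Apply §3.2 and §3.3 with $k=1$ and with $\epsilon/2$ in place of $\epsilon$.

For the converse, take the arrays $x^y$, padded with zero coordinates, and let $\mathbb Z_p$ shift their columns. Claim 3 supplies all the distance bounds needed for Claim 5. ■

Three questions remain. We do not know whether the embedding of Theorem 1 with $k=1$ can be evaluated in polynomial time, which would be needed to use it for searching. We do not know whether the dependence on $n$ can be removed, so that all shapes embed at all scales at once. Finally, Theorem 2 is specific to $l_\infty$, and it is open whether another normed space of polynomial dimension allows distortion $o(\log s)$.
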